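# The Minimax Variance of Stochastic Optimal Control Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Optimal Control Matching (SOCM) learns a control by regressing on a random vector field built from free reparameterization matrices. We ask how noisy this field has to be, and whether another regression target could do better. For linear base drifts and semiconcave costs, we give explicit matrices whose variance is bounded by the Fisher information of a single linear-quadratic regulator, however multimodal the costs are. For isotropic dynamics in high dimension, this choice is minimax optimal, with the exact constant, among all unbiased targets that use subexponentially many cost queries and optimal trajectories. We also determine the exact trade-off between bias and error: allowing bias gains a factor of four and no more. For nonlinear drifts we prove an upper bound that is linear in the dimension and the noise level.

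## 1 Introduction

Many algorithms for stochastic optimal control are regressions. They simulate a trajectory, compute a random target whose conditional mean is the optimal control, and fit a network to it. SOCM (Domingo-Enrich et al., 2023) provides an infinite-dimensional family of targets, indexed by matrices $M_t(s)$. The matrices are trained to reduce the variance of the target, and the optimal ones are characterized by a Fredholm equation.

That equation does not say how much variance remains. One might expect it to be large when the horizon is long or the costs have many wells, because the optimal flow is then very sensitive to its starting point. One might also expect richer targets, with state-dependent matrices, learned control variates or inner sampling loops, to have better guarantees. We show that neither expectation holds when the curvature of the costs is bounded from above. Our contributions are:

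- We give explicit matrices, which need no training, with a variance bound valid for all semiconcave costs (Theorem 1).
- We prove a matching lower bound for every unbiased target of subexponential complexity, and find the exact minimax error under a bias constraint (Theorem 2).
- We extend the upper bound to nonlinear drifts (Theorem 3). Both upper bounds come from a two-sided form of the path-wise reparameterization trick, which perturbs the past of the trajectory as well as its future (Proposition 1).

## 2 Framework

### 2.1 Setup and preliminaries

The control problem is to minimize the expectation of $\int_0^T(\frac12|u|^2+f)(X^u_t,t)\,dt+g(X^u_T)$, where
$$dX^u_t=(b+\sigma u)(X^u_t,t)\,dt+\sqrt\lambda\,\sigma(t)\,dB_t,\qquad X^u_0\sim p_0=N(x_0,s_0^2I).$$
The state lies in $\mathbb R^d$, and $s_0=0$ is allowed. Regularity assumptions are in Appendix A.

**The optimal path measure.** Let $\mathbb P$ be the law of the uncontrolled process and let $\mathcal W=\int_0^Tf(X_t,t)\,dt+g(X_T)$. Let $\mathbb Q$ be the probability measure proportional to $e^{-\mathcal W/\lambda}\mathbb P$. Expectations $\mathbb E$ are under $\mathbb Q$ unless marked otherwise. The value function and optimal control are
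$$V(x,t)=-\lambda\log\mathbb E_{\mathbb P}\big[e^{-(\int_t^Tf\,ds+g(X_T))/\lambda}\,\big|\,X_t=x\big],\qquad u^*=-\sigma^\top\nabla V.$$
We write $u^*_t=u^*(X_t,t)$ and regard $B$ as the path functional given by $\sqrt\lambda\,dB=\sigma^{-1}(dX-b\,dt)$. Under $\mathbb Q$, the process $X$ is Markov and $B_t-\lambda^{-1/2}\int_0^tu^*_s\,ds$ is a Brownian motion.

**The matching vector field.** For deterministic $C^1$ matrices $M_t(\cdot)$ with $M_t(t)=I$, the SOCM target is
$$w^M_t=\sigma(t)^\top\Big(-\int_t^TM_t\nabla f\,ds-M_t(T)\nabla g(X_T)+\sqrt\lambda\int_t^T(M_tDb^\top-\partial_sM_t)\sigma^{-\top}dB_s\Big),$$
where $Db$ is the Jacobian of $b$. It satisfies $\mathbb E[w^M_t|X_t]=u^*_t$. Its variance is
$$\mathcal V_t(M)=\mathbb E|w^M_t-u^*_t|^2.$$
By Proposition 2 of Domingo-Enrich et al. (2023), $\frac1T\int_0^T\mathcal V_t(M)\,dt$ is the minimum over $u$ of the SOCM loss, divided by the mean importance weight.

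**Semiconcave costs.** Fix $K_f(t),K_g\succeq0$, and put $\bar f=\frac12x^\top K_f(t)x$ and $\bar g=\frac12x^\top K_gx$. Let $\mathcal K$ be the class of continuous costs $(f,g)$, bounded below by $-C(1+|x|)$ for some $C$, such that $f-\bar f$ and $g-\bar g$ are concave in $x$. For smooth costs this means $\nabla^2f\preceq K_f$ and $\nabla^2g\preceq K_g$. The number of wells and the barriers between them are unrestricted.

**The comparison regulator.** When $b=A(t)x$, the problem with costs $(\bar f,\bar g)$ has optimal control $\bar u=-\sigma^\top P_tx$, where
$$-\dot P=A^\top P+PA-P\sigma\sigma^\top P+K_f,\qquad P_T=K_g.$$
Its path measure $\bar{\mathbb Q}$ is Gaussian. Let $\Sigma_t$ be the covariance of $X_t$ under $\bar{\mathbb Q}$. Define $\bar M$ and $R_t$ by
$$\partial_s\bar M_t(s)=\bar M_t(s)(A-\sigma\sigma^\top P)(s)^\top,\quad \bar M_t(t)=I,\qquad R_t=\lambda^2\operatorname{tr}\big(\sigma(t)^\top\Sigma_t^{-1}\sigma(t)\big).$$

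The setting is *isotropic* if $x_0=0$, the matrices $A,\sigma,K_f,K_g$ are scalar with $\sigma>0$, and no scalar parameter depends on $d$. We then treat $\Sigma_t$ as a scalar and let $\varrho_t$ be the correlation, under $\bar{\mathbb Q}$, between corresponding coordinates of $X_t$ and $X_T$. From $\varrho_t^2=\bar M_t(T)^2\Sigma_t/\Sigma_T$ and $\dot\Sigma=2(A-\sigma^2P)\Sigma+\lambda\sigma^2$ we get
$$\int_{t_0}^TR_t\,dt=\lambda d\log\varrho_{t_0}^{-2}.\tag{1}$$

### 2.2 Existing approaches and related work

**Targets for control.** The adjoint target is used in SOCM-Adjoint and in Adjoint Matching (Domingo-Enrich et al., 2024). Domingo-Enrich (2024) classifies control losses by their expected gradients. Pidstrigach et al. (2025) relate the matrices $M$ to Malliavin weights. In sensitivity analysis, Fang and Giles (2020) and Ni (2025) damp unstable path perturbations and compensate with a likelihood ratio term. The matrices in Theorem 3 use the same device.

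**Blended score identities.** When $f=0$ and $b$ is linear, the problem reduces to estimating the score of a Gaussian convolution. De Bortoli et al. (2024), Kahouli et al. (2025), Young et al. (2026) and Duston and Bui-Thanh (2026) study how to blend the denoising and target score identities for this purpose. In that case Theorem 1 amounts to the classical argument of Stam (1959) and Blachman (1965), combined with the score bound for log-smooth measures (Negrea, 2022). Proposition 1 carries the translation argument behind that bound to path space. These works optimize within a family of blends, whereas Theorem 2 compares against arbitrary algorithms.

**Lower bounds.** He and Zhang (2025) prove exponential query lower bounds for non-log-concave sampling, and Liu (2026) uses coding arguments for smoothed score queries. Our hard instances combine the random codes of Poltyrev (1994) with the soft covering argument of Wyner (1975). The sharp transition in the estimation error of such codes is also known (Merhav et al., 2010). We prove the versions that we need.

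## 3 The minimax variance of the matching vector field

**Theorem 1 (Variance bound).** *Let $b=A(t)x$. For all $(f,g)\in\mathcal K$ and $t\in(0,T)$,*
$$\mathcal V_t(\bar M)\le R_t.$$

The same matrices serve the whole class. Since $\bar M_t(s)=\bar M_0(t)^{-1}\bar M_0(s)$, one backward pass along a trajectory computes the targets at all times. Full proofs for this section are in Appendices B and C.

**Proof sketch of Theorem 1.** Each coordinate of $-w^M_t$ is the derivative of the action on $[t,T]$ along a perturbation $h$ of the path. We extend $h$ to $[0,t]$. The derivative of the whole action is a score of $\mathbb Q$, so its second moment is controlled by an upper bound on curvature. The added part is known at time $t$, so the conditional variance is unchanged. The best extension gives $R_t$. ∎

To state this precisely, let $h:[0,T]\to\mathbb R^d$ be deterministic and Lipschitz. Put $\eta=\sigma^{-1}(\dot h-Db\,h)$ and
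$$\begin{aligned}
S^-_t(h)&=\tfrac{\lambda}{s_0^2}\langle X_0-x_0,h_0\rangle+\sqrt\lambda\int_0^t\langle\eta,dB\rangle+\int_0^t\langle\nabla f,h\rangle\,ds,\\
S^+_t(h)&=\sqrt\lambda\int_t^T\langle\eta,dB\rangle+\int_t^T\langle\nabla f,h\rangle\,ds+\langle\nabla g(X_T),h_T\rangle,\\
\mathcal I(h)&=\tfrac{\lambda}{s_0^2}|h_0|^2+\mathbb E\int_0^T\big(|\eta|^2+h^\top K_fh-\langle u^*,\sigma^{-1}D^2b[h,h]\rangle\big)ds+h_T^\top K_gh_T.
\end{aligned}$$
If $s_0=0$, we require $h_0=0$ and omit the terms containing $s_0$. Note that
$$\langle z,w^M_t\rangle=-S^+_t(h)\quad\text{whenever } h_s=M_t(s)^\top\sigma(t)z\text{ for }s\ge t.\tag{2}$$

**Proposition 1 (Two-sided reparameterization).** *For any drift $b$ as in Appendix A, any $(f,g)\in\mathcal K$ and $t\in(0,T)$, let $v=\langle\nabla V(X_t,t),h_t\rangle$. Then $\mathbb E[S^+_t(h)|\mathcal F_t]=v$, and*
$$\mathbb E(S^+_t(h)-v)^2+\mathbb E(S^-_t(h)+v)^2\le\lambda\,\mathcal I(h).$$

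**Comparison with all other targets.** An *$N$-target* is a measurable, possibly randomized procedure that outputs $(\hat w_t)_{t\in(0,T)}$ from the following information:

- full knowledge of $b,\sigma,\lambda,p_0$ and $f$;
- the trajectory $X\sim\mathbb Q$, and a training set of $N$ further independent trajectories from $\mathbb Q$;
- $N$ adaptive queries, each returning the germ of $g$ at a chosen point, and hence all its derivatives there.

Computation is unrestricted. The *bias* at time $t$ is $(\mathbb E|\mathbb E[\hat w_t|X_t]-u^*_t|^2)^{1/2}$. The target is *unbiased* if the bias vanishes for all $t$ and all costs in $\mathcal K$. The definition covers adjoint targets, Malliavin weights, inner Markov chains, and matrices or control variates trained within the budget. The field $w^{\bar M}$ uses one query and no training set.

**Theorem 2 (Minimax optimality).** *In the isotropic setting, let $d\to\infty$ with $N\ge1$ and $\log N=o(d)$. Fix $t_0\in[0,T)$ with $\Sigma_{t_0}>0$.*

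*(a) The field $w^{\bar M}$ is asymptotically minimax among unbiased $N$-targets:*
$$\inf_{\hat w\ \mathrm{unbiased}}\ \sup_{\mathcal K}\int_{t_0}^T\mathbb E|\hat w_t-u^*_t|^2dt=(1+o(1))\,\lambda d\log\varrho_{t_0}^{-2}.$$

*(b) Optimizing the matrices with full knowledge of the costs gives the same worst case:*
$$\sup_{\mathcal K}\ \inf_M\int_{t_0}^T\mathcal V_t(M)\,dt=(1+o(1))\,\lambda d\log\varrho_{t_0}^{-2}.$$

*(c) Fix $t\in(0,T)$ and $\beta\in[0,\frac12]$. Among $N$-targets with bias at most $\beta\sqrt{R_t}$ throughout $\mathcal K$,*
$$\inf_{\hat w}\ \sup_{\mathcal K}\mathbb E|\hat w_t-u^*_t|^2=\big((1-\beta)^2+o(1)\big)R_t.$$
*Without a bias constraint, the value is $(\frac14+o(1))R_t$.*

The value in (c) is attained by $(1-\beta)w^{\bar M}_t+\beta w^-_t$, where $w^-_t$ is a field built from the past of the trajectory (Appendix B.2).

**Proof sketch of Theorem 2.** We choose $g$ so that $X_T$ lies in one of many Gaussian wells, centered at the points of a random code. The wells carry almost all the mass but almost none of the volume, so queries do not find new ones. At time $t$ the wells overlap, and $u^*$ carries almost no information about which one the trajectory will reach. However, an unbiased target must remain unbiased when any one well is deleted. This forces it to point toward the well that the trajectory does reach, and that component has variance $R_t$. ∎

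**Nonlinear drifts.** Scalar matrices still suffice for an upper bound.

**Theorem 3 (Nonlinear drift).** *Let $\sigma=I$, $s_0>0$, $K_f=\kappa_fI$ and $K_g=\kappa_gI$. Let $(f,g)\in\mathcal K$ be nonnegative, and suppose $\|Db\|_{\rm op}\le L_1$ and $|\Delta b|\le L_2\sqrt d$. Put*
$$\gamma^2=L_1^2+\kappa_f+L_2\sqrt{\frac{2\,\mathbb E_{\mathbb P}\mathcal W}{dT}}+\frac{\lambda/s_0^2+\kappa_g}{2T}.$$
*Then $M_t(s)=e^{-\gamma(s-t)}I$ satisfies $\frac1T\int_0^T\mathcal V_t(M)\,dt\le2\lambda d(\gamma+L_1)$.*

The bound is uniform over long horizons whenever the uncontrolled cost per unit time and coordinate is bounded. It requires no stability of the optimal flow.

## 4 Examples

**Ornstein–Uhlenbeck drift.** Let $b=\ell x$, $\sigma=I$, $K_f=\kappa_fI$, $K_g=\kappa_gI$ and $\omega=\sqrt{\ell^2+\kappa_f}$. The functions $y=P-\ell$ and $\tilde y=\lambda/\Sigma-y$ solve $-\dot y=\omega^2-y^2$ and $\dot{\tilde y}=\omega^2-\tilde y^2$. Comparison for these equations gives
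$$R_t=\lambda d\,(y_t+\tilde y_t)\le\lambda d\Big(2\omega+\frac1t+\min\Big\{\kappa_g,\frac1{T-t}\Big\}\Big).$$

The two ablations in the SOCM paper admit no such bound. On the comparison regulator, Itô's formula gives
$$\mathcal V_t(M)=\lambda\int_t^T\|\partial_sM_t-(\ell-P)M_t\|_F^2\,ds.$$
Take $\ell>0$ and $\kappa_g=\ell+\omega$, so that $P$ is constant. The choice $M=I$ has variance $\lambda d\,\omega^2(T-t)$. The adjoint target, $M_t(s)=e^{\ell(s-t)}I$, has variance $\lambda d(\ell+\omega)^2(e^{2\ell(T-t)}-1)/(2\ell)$.

**Path Integral Sampler.** Let $b=f=0$, $\sigma=I$, $\lambda=T=1$ and $X_0=0$. The cost $g=E-\frac12|x|^2$ produces samples from the density proportional to $e^{-E}$. Suppose $\nabla^2E\preceq LI$ with $L\ge1$, and $g\ge-C(1+|x|)$. Then
$$\bar M_t(s)=\frac{1+(L-1)(1-s)}{1+(L-1)(1-t)}\,I,\qquad R_t=\frac{dL}{t\,(1+(L-1)(1-t))}.$$
This covers every finite mixture of Gaussians with covariance $I/L$, regardless of the number and separation of the modes.

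## 5 Conclusion

For linear drifts, the variance of the SOCM target is controlled by one Riccati equation. In the isotropic high-dimensional setting, no unbiased target of subexponential complexity has an asymptotically better guarantee. Training the matrices can still help on individual problems.

These results concern the variance of the target under the optimal path measure. They do not control the importance weight used to simulate that measure. The hard costs have concave kinks, so the exact constant under two-sided Hessian bounds remains open, as does the constant for nonlinear drifts.

## References

- N. Blachman. The convolution inequality for entropy powers. *IEEE Trans. Inf. Theory*, 1965.
- V. De Bortoli, M. Hutchinson, P. Wirnsberger, A. Doucet. Target score matching. arXiv:2402.08667, 2024.
- C. Domingo-Enrich. A taxonomy of loss functions for stochastic optimal control. arXiv:2410.00345, 2024.
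- C. Domingo-Enrich, M. Drozdzal, B. Karrer, R. T. Q. Chen. Adjoint matching. arXiv:2409.08861, 2024.
- C. Domingo-Enrich, J. Han, B. Amos, J. Bruna, R. T. Q. Chen. Stochastic optimal control matching. arXiv:2312.02027, 2023.
- A. Duston, T. Bui-Thanh. Laplace–Fisher gate identities for optimal matrix-gated blended score estimation. arXiv:2606.25169, 2026.
- W. Fang, M. Giles. Importance sampling for pathwise sensitivity of stochastic chaotic systems. arXiv:2005.12160, 2020.
- Y. He, C. Zhang. On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200, 2025.
- K. Kahouli et al. Control variate score matching for diffusion models. arXiv:2512.20003, 2025.
- J. Liu. Smoothed score queries and the complexity of sampling. arXiv:2605.27769, 2026.
- N. Merhav, D. Guo, S. Shamai. Statistical physics of signal estimation in Gaussian noise. *IEEE Trans. Inf. Theory*, 2010.
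- J. Negrea. PhD thesis, University of Toronto, 2022.
- A. Ni. Path-kernel method for differentiating unstable diffusions. arXiv:2503.00718, 2025.
- J. Pidstrigach et al. Conditioning diffusions using Malliavin calculus. arXiv:2504.03461, 2025.
- G. Poltyrev. On coding without restrictions for the AWGN channel. *IEEE Trans. Inf. Theory*, 1994.
- A. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inf. Control*, 1959.
- A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.
- J. M. Young et al. Diffusion path samplers via sequential Monte Carlo. arXiv:2601.21951, 2026.

## Appendix A: Technical assumptions

The functions $\sigma$ and $K_f$ are continuous, and $\sigma(t)$ is invertible. The drift is continuous and $C^2$ in $x$, with $Db$ and $D^2b$ bounded and continuous. We use the standard facts that $V(\cdot,t)$ is differentiable for $t<T$ and that $\mathbb Q$ has the description in Section 2.1.

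Costs in $\mathcal K$ are differentiable almost everywhere, and $X_s$ has a density for $s>0$. Their gradients grow at most linearly. To see this, take $y$ opposite to $\nabla g(x)$, with $|y|=1+|x|$, in
$$-C(1+|x+y|)\le g(x)+\langle\nabla g(x),y\rangle+\tfrac12y^\top K_gy,$$
and argue likewise for $f$.

Finally, $\mathbb E_{\mathbb P}\,e^{p\sup_s|X_s|}<\infty$ for every $p$. Hence $d\mathbb Q/d\mathbb P$ lies in $L^p(\mathbb P)$ for every finite $p$.

## Appendix B: Proofs of the upper bounds

### B.1 Proof of Proposition 1

For $|\theta|\le1$, let $\eta^\theta=\sigma^{-1}(\theta\dot h-b(X+\theta h,\cdot)+b(X,\cdot))$. The process $\eta^\theta/\theta$ is uniformly bounded. Girsanov's theorem gives $\mathbb E_{\mathbb P}\Phi(X)=\mathbb E_{\mathbb P}[\Phi(X+\theta h)G_\theta]$ for every functional $\Phi\ge0$, where
$$G_\theta=\frac{p_0(X_0+\theta h_0)}{p_0(X_0)}\exp\Big(-\lambda^{-1/2}\int_0^T\langle\eta^\theta,dB\rangle-\frac1{2\lambda}\int_0^T|\eta^\theta|^2ds\Big).$$
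The first factor is omitted if $s_0=0$. Taking $\Phi=e^{-\mathcal W/\lambda}$ and using semiconcavity, we obtain
$$1=\mathbb E\big[e^{-(\mathcal W(X+\theta h)-\mathcal W(X))/\lambda}G_\theta\big]\ge\mathbb E\,e^{-\Gamma(\theta)/\lambda},\tag{3}$$
where
$$\Gamma(\theta)=\theta\Big(\int_0^T\langle\nabla f,h\rangle ds+\langle\nabla g,h_T\rangle\Big)+\frac{\theta^2}2\Big(\int_0^Th^\top K_fh\,ds+h_T^\top K_gh_T\Big)-\lambda\log G_\theta.$$

We have $\eta^\theta=\theta\eta-\frac{\theta^2}2\sigma^{-1}D^2b[h,h]+o(\theta^2)$, with remainder bounded by $C\theta^2$. Dominated convergence and the Burkholder–Davis–Gundy inequality give
$$\Gamma(\theta)=\theta S+\tfrac{\theta^2}2\Gamma_2+o(\theta^2)$$
in every $L^p$, where $S=S^-_t+S^+_t$. Since $\sqrt\lambda\,dB$ has drift $u^*ds$ under $\mathbb Q$, we have $\mathbb E\Gamma_2=\mathcal I(h)$.

By Appendix A, each exponential moment of $\Gamma(\theta)/\theta$ is bounded uniformly in $\theta$. We may therefore expand (3):
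$$1\ge1-\frac\theta\lambda\mathbb ES+\frac{\theta^2}{2\lambda^2}\big(\mathbb ES^2-\lambda\mathcal I(h)\big)+o(\theta^2).$$
Thus $\mathbb ES=0$ and $\mathbb ES^2\le\lambda\mathcal I(h)$.

The same change of variables on $[t,T]$, started from $X_t=x$, gives
$$e^{-(V(x+\theta h_t,t)-V(x,t))/\lambda}\ge1-\tfrac\theta\lambda\mathbb E[S^+_t|X_t=x]+O(\theta^2).$$
Using both signs of $\theta$ and the Markov property, we get $\mathbb E[S^+_t|\mathcal F_t]=v$. Since $S^-_t+v$ is $\mathcal F_t$-measurable, the decomposition $S=(S^+_t-v)+(S^-_t+v)$ is orthogonal. ∎

### B.2 Proof of Theorem 1 and of the upper bounds in Theorem 2

For $z\in\mathbb R^d$, put $y=\sigma(t)z$ and
$$h_s=\operatorname{Cov}_{\bar{\mathbb Q}}(X_s,X_t)\,\Sigma_t^{-1}y.$$
This path is Lipschitz, vanishes at $0$ if $s_0=0$, and equals $\bar M_t(s)^\top y$ for $s\ge t$.

Because $b$ is linear, $\mathcal I(h)$ is the same for all costs in $\mathcal K$. We compute it for $(\bar f,\bar g)$. In that case $\Gamma(\theta)=\theta S+\frac{\theta^2}2\mathcal I(h)$ exactly, and $e^{-\Gamma(\theta)/\lambda}$ is the density of the law of $X-\theta h$ with respect to $\bar{\mathbb Q}$. By Gaussian tilting, this density also equals
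$$\exp\Big(-\theta\langle\Sigma_t^{-1}y,X_t-\mathbb E_{\bar{\mathbb Q}}X_t\rangle-\tfrac{\theta^2}2y^\top\Sigma_t^{-1}y\Big).$$
Hence $\mathcal I(h)=\lambda y^\top\Sigma_t^{-1}y$.

Return to arbitrary costs in $\mathcal K$, and define $w^-_t$ by $\langle z,w^-_t\rangle=S^-_t(h)$. Sum Proposition 1 over an orthonormal basis of vectors $z$, using (2) and $v=-\langle z,u^*_t\rangle$. This gives
$$\mathbb E|w^{\bar M}_t-u^*_t|^2+\mathbb E|w^-_t-u^*_t|^2\le R_t.\tag{4}$$
Theorem 1 follows. With (1), so do the upper bounds in Theorem 2(a) and (b).

The two errors in (4) are orthogonal, and the first has conditional mean zero. For $\beta\le\frac12$, the target $(1-\beta)w^{\bar M}_t+\beta w^-_t$ therefore has bias at most $\beta\sqrt{R_t}$ and mean squared error at most $(1-\beta)^2R_t$. ∎

### B.3 Proof of Theorem 3

Apply Proposition 1 to $h_s=e^{-\gamma|s-t|}z$ and sum over an orthonormal basis:
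$$\frac{\mathcal V_t(M)}{\lambda d}\le\frac\lambda{s_0^2}e^{-2\gamma t}+\kappa_ge^{-2\gamma(T-t)}+\int_0^Te^{-2\gamma|s-t|}\Big((\gamma+L_1)^2+\kappa_f+\frac{L_2\,\mathbb E|u^*_s|}{\sqrt d}\Big)ds.$$
Girsanov's theorem, Jensen's inequality and $\mathcal W\ge0$ give
$$\tfrac12\mathbb E\int_0^T|u^*_s|^2ds\le\lambda\,\mathrm{KL}(\mathbb Q\|\mathbb P)=-\mathbb E\mathcal W-\lambda\log\mathbb E_{\mathbb P}e^{-\mathcal W/\lambda}\le\mathbb E_{\mathbb P}\mathcal W.$$
Average the first inequality over $t$ and apply Cauchy–Schwarz. Its right side becomes at most $((\gamma+L_1)^2+\gamma^2-L_1^2)/\gamma=2(\gamma+L_1)$. ∎

## Appendix C: Proofs of the lower bounds

Throughout, $t$ ranges over a compact interval $\mathcal J\subset(0,T)$, and all estimates are uniform on $\mathcal J$. A quantity is *negligible* if it is exponentially small in $d$. It remains so after multiplication by fixed powers of $N$ and $d$. We write $\phi_a$ for the density of $N(0,aI)$.

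### C.1 Reduction to a Gaussian channel

Put $a=\varrho_t^{-2}>1$, $\tau=\sqrt{a-1}$, and
$$\xi=X_T/\sqrt{\Sigma_T},\qquad Y=X_t/(\varrho_t\sqrt{\Sigma_t}).$$
Under $\bar{\mathbb Q}$, the path is a linear function of the standard Gaussian $\xi$ plus an independent Gaussian bridge. In particular $Y=\xi+\tau Z$, where $Z\sim N(0,I)$ is a function of the bridge.

Let $U-\frac12|\cdot|^2$ be concave with at most linear growth. The *instance* $U$ is the pair of costs
$$f=\bar f,\qquad g(x)=\bar g(x)+\lambda\big(U-\tfrac12|\cdot|^2\big)\big(x/\sqrt{\Sigma_T}\big),$$
which belongs to $\mathcal K$. We have $d\mathbb Q/d\bar{\mathbb Q}\propto e^{-U(\xi)+|\xi|^2/2}$. So under $\mathbb Q$ the endpoint $\xi$ has law $\pi\propto e^{-U}$, while the bridge keeps its law and remains independent of $\xi$.

We normalize by setting
$$\mathsf w=\frac Y{\sqrt{ad}}-\frac{\hat w_t-\bar u(X_t,t)}{\sqrt{R_t}},\qquad\mathsf z=\sqrt{\frac ad}\,\frac Z\tau.$$
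Define $\mathsf u$ in the same way as $\mathsf w$, with $u^*_t$ in place of $\hat w_t$. Then $|\hat w_t-u^*_t|^2=R_t|\mathsf w-\mathsf u|^2$.

**Lemma 1.** *On every instance,*
$$\mathsf u=-\sqrt{a/d}\;\nabla\log(\pi*\phi_{\tau^2})(Y)=\mathbb E[\mathsf z|Y].$$
*Moreover $F:=\mathbb E_\pi[\nabla U\nabla U^\top]\preceq I$ and $\mathbb E|\mathsf u|^2\le1$.*

*Proof.* Let $\bar V$ be the value function of the comparison regulator. The ratio of the densities of $X_t$ under $\mathbb Q$ and $\bar{\mathbb Q}$ is proportional to $e^{-(V-\bar V)/\lambda}$. It also equals $(\pi*\phi_{\tau^2})(Y)/\phi_a(Y)$. Taking logarithmic gradients gives the first equality. The second is Tweedie's formula.

Semiconcavity gives $1=\mathbb E_\pi e^{U(\xi)-U(\xi+y)}\ge\mathbb E_\pi e^{-\langle\nabla U,y\rangle-|y|^2/2}$ for all $y$. Expanding at $y=0$ yields $F\preceq I$.

Integration by parts gives $\mathbb E[\nabla U(\xi)|Y]=\mathbb E[Z|Y]/\tau$. Hence $\mathsf u=\mathbb E[\nabla U(\xi)+\tau Z|Y]/\sqrt{ad}$, and $\mathbb E|\mathsf u|^2\le(\operatorname{tr}F+\tau^2d)/(ad)\le1$. ∎

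### C.2 Random instances

Fix constants
$$1<r<q<e^{r-1}.\tag{5}$$
Let $\Lambda=[-d^2,d^2]^d$ and $n=\lceil|\Lambda|(2\pi eq)^{-d/2}\rceil$. Note that $n$ grows faster than any exponential in $d$. Draw centers $c_1,\dots,c_n$ independently and uniformly from $\Lambda$, and set
$$U(x)=\tfrac12\min\Big\{rd+\operatorname{dist}(x,\Lambda)^2,\ \min_i|x-c_i|^2\Big\}.\tag{6}$$
This is an instance, because $U-\frac12|\cdot|^2$ is a minimum of affine functions with bounded coefficients. From now on, $\mathbb E$ and the $L^2$ norm $\|\cdot\|$ include the randomness of the centers. We write $\mathbb E_c$ for expectation given the centers.

A ball of radius $\sqrt{\rho d}$ has volume at most $(2\pi e\rho)^{d/2}$. So for every fixed $x$ and all large $d$,
$$\Pr\big(|c_i-x|^2\le\rho d\big)\le\tfrac2n(\rho/q)^{d/2}.\tag{7}$$
Call $c_i$ *active* at $x$ if $U(x)=\frac12|x-c_i|^2$. Deleting inactive centers does not change the germ of $U$ at $x$. Let $\Pi$ be the projection onto $\Lambda$. Convexity of $\Lambda$ gives $|x-c_i|^2\ge\operatorname{dist}(x,\Lambda)^2+|\Pi x-c_i|^2$, so
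$$c_i\text{ active at }x\quad\Longrightarrow\quad|\Pi x-c_i|^2\le rd.\tag{8}$$

We generate samples from the region under the graph of the density. Define subsets of $\mathbb R^{d+1}$ by
$$\begin{aligned}
\Omega_i&=\{(x,y):0<y<\phi_1(x-c_i)/n\},\qquad 1\le i\le n,\\
\Omega_0&=\{(x,y):0<y<(2\pi)^{-d/2}e^{-(rd+\operatorname{dist}(x,\Lambda)^2)/2}/n\}.
\end{aligned}$$
Let $\Omega=\bigcup_{j\ge0}\Omega_j$, $\Omega^{(i)}=\bigcup_{j\ne i}\Omega_j$ and $\Omega_i^\circ=\Omega\setminus\Omega^{(i)}$. The first component of a uniform point of $\Omega$ has law $\pi$.

A *run* of an $N$-target is thus determined by $N+1$ uniform points of $\Omega$, the bridges, and the internal randomness. The points give the endpoints $\xi_0=\xi,\xi_1,\dots,\xi_N$. Let $\mathcal T$ be the set of indices $i\ge1$ such that one of these points lies in $\Omega_i^\circ$ or $c_i$ is active at a query. Almost surely no $d+2$ centers lie on a common sphere, so
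$$|\mathcal T|\le(N+1)(d+2).\tag{9}$$

In the *ideal experiment*, we draw only $N+1$ independent uniform centers $\tilde c_j$. The endpoints are $\tilde c_j+G_j$, with independent $G_j\sim N(0,I)$. Queries are answered by (6) using only these centers. The law of this experiment does not depend on $q$.

**Lemma 2.** *The two experiments can be coupled, with the same bridges and with $\tilde c_j=c_{\iota_j}$ for distinct uniform indices $\iota_j$, so that outside an event of negligible probability:*

- *$\xi_j=c_{\iota_j}+G_j$ and $\nabla U(\xi_j)=G_j$ for all $j$;*
- *the two runs coincide, and $\mathcal T=\{\iota_0,\dots,\iota_N\}$.*

*Also, $|\Omega|^{N+1}\le2$ for large $d$, and $|\Omega|^{N+1}\to1$ in $L^2$. For $\mu=\frac1n\sum_i\phi_1(\cdot-c_i)$, the quantity $\mathbb E\|\pi-\mu\|_{L^1}$ is negligible.*

*Proof.* First,
$$|\Omega_0|=n^{-1}(2\pi e^r)^{-d/2}(2d^2+\sqrt{2\pi})^d\le2(qe^{1-r})^{d/2},$$
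which is negligible by (5).

Let $k=\sum_{i\ge1}\mathbf 1_{\Omega_i}$, so that $\int k=1$, and let
$$p=\int(k-1)_+=1-\frac1n\int\max_i\phi_1(x-c_i)\,dx.$$
This is the probability, given the centers, that $c_\iota$ is not the nearest center to $c_\iota+G$, for a uniform index $\iota$ and a standard Gaussian $G$. By (7), $\mathbb Ep\le\Pr(|G|^2>rd)+2(r/q)^{d/2}$, which is negligible. Since $k\mathbf 1_{k\ge2}\le2(k-1)_+$,
$$1-2p-|\Omega_0|\le\sum_{i\ge1}|\Omega_i^\circ|\le|\Omega|\le1+|\Omega_0|.$$
This proves the claims about $|\Omega|$.

Now draw a uniform index $\iota$ and a uniform point of $\Omega_\iota$. Its first component is $c_\iota+G$, and its density equals $1$ on each $\Omega_i^\circ$. By the last display, it can be coupled with a uniform point of $\Omega$ so that, except with negligible probability, the two agree and lie in $\Omega_\iota^\circ$. On that event $c_\iota$ is the strict minimizer in (6), so $\nabla U=G$. This also bounds $\mathbb E\|\pi-\mu\|_{L^1}$.

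Apply this coupling to all $N+1$ points. Making the indices distinct costs probability at most $(N+1)^2/n$. The remaining centers are independent of the ideal run. By (7), the probability that one of them is within $\sqrt{rd}$ of the projection of an ideal query is at most $2N(r/q)^{d/2}$. If none is, (8) shows by induction on the queries that the runs coincide and that no remaining center belongs to $\mathcal T$. ∎

In this coupling, let $\zeta=(G_0+\tau Z)/|G_0+\tau Z|$. Gaussian conditioning gives
$$\mathbb E\langle\mathsf z,\zeta\rangle=\mathbb E|G_0+\tau Z|/\sqrt{ad}\longrightarrow1.\tag{10}$$

**Lemma 3.** *If $a>q$ on $\mathcal J$, then $\|\mathsf u\|\to0$. If $a<q$ on $\mathcal J$, then $\|\mathsf u-\zeta\|\to0$.*

*Proof.* Suppose $a>q$. Since $\mathbb E|\mathsf u|^4\le\mathbb E|\mathsf z|^4=O(1)$, it suffices to show that
$$\mathbb E|\mathsf u|=\sqrt{a/d}\;\mathbb E\|\pi*\nabla\phi_{\tau^2}\|_{L^1}\longrightarrow0.$$
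By Lemma 2 and $\|\nabla\phi_{\tau^2}\|_{L^1}\le\sqrt d/\tau$, we may replace $\pi$ by $\mu$. The function to bound becomes $\frac1n\sum_i\nabla\phi_a(\cdot-c_i)$. Its mean is $\nabla(\phi_a*\mathbf 1_\Lambda)/|\Lambda|$, whose $L^1$ norm is at most $\operatorname{Per}(\Lambda)/|\Lambda|=1/d$.

For the fluctuation, fix $\delta\in(0,1)$ with $qe^\delta<a$ on $\mathcal J$. Let $\chi$ be the restriction of $\nabla\phi_a$ to the shell $(1-\delta)ad\le|x|^2\le2ad$. The discarded part has negligible $L^1$ norm. Bounding $\phi_a$ on the shell gives
$$\int|\chi|^2\le d\,(2\pi ae^{1-\delta})^{-d/2}.$$
For large $d$, all translates $\chi(\cdot-c_i)$ are supported in a fixed cube of volume at most $2|\Lambda|$. By independence and Cauchy–Schwarz, the centered average of these translates has expected $L^1$ norm at most
$$\Big(\frac{2|\Lambda|}n\int|\chi|^2\Big)^{1/2}\le\sqrt{2d}\,(qe^\delta/a)^{d/4}\longrightarrow0.$$

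Suppose now $a<q$. Let $\hat\zeta$ be the unit vector pointing from the nearest center to $Y$. Applying (7) with $a<\rho<q$ shows that $\hat\zeta=\zeta$ with probability tending to one. As $\hat\zeta$ depends only on $Y$ and the centers, (10) gives $\mathbb E\langle\mathsf u,\hat\zeta\rangle=\mathbb E\langle\mathsf z,\hat\zeta\rangle\to1$. Since $\|\mathsf u\|\le1$, we conclude that $\|\mathsf u-\hat\zeta\|\to0$. ∎

### C.3 Proof of Theorem 2(a)

Fix $\mathcal J\subset(t_0,T)$, and choose $r,q$ satisfying (5) with $q<\min_{\mathcal J}a$. Consider an unbiased $N$-target whose worst-case integrated error $\mathcal R$ is finite. Let $e_t=\|\mathsf w-\mathsf u\|$ on the random instance. Let $e'_t$ be the same quantity on the random instance with $c_1$ deleted. Then
$$\int_{\mathcal J}R_te_t^2\,dt\le\mathcal R,\qquad\int_{\mathcal J}R_t(e'_t)^2\,dt\le\mathcal R.\tag{11}$$

Fix $t$ at which both are finite, and put $D=\mathsf w-\mathsf z$. By unbiasedness and Lemma 1, $D$ has conditional mean zero given $Y$ on every instance. Define the test functions
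$$\psi_i=\frac{Y-c_i}{|Y-c_i|}\,\mathbf 1\{|Y-c_i|^2\le2ad\}.$$

**Deleting one center.** Fix the centers. Let $\mathbb E_c^{(i)}$ refer to the run on the instance without $c_i$, whose sample points are uniform in $\Omega^{(i)}$. Let $\mathcal A_i$ be the event that this run queries a point where $c_i$ is active for the full instance.

Given the same points of $\Omega^{(i)}$, bridges and internal randomness, the runs with and without $c_i$ agree until such a point is queried. Consequently,
$$|\Omega|^{N+1}\,\mathbb E_c\big[\langle D,\psi_i\rangle\mathbf 1_{i\notin\mathcal T}\big]=|\Omega^{(i)}|^{N+1}\,\mathbb E^{(i)}_c\big[\langle D,\psi_i\rangle\mathbf 1_{\mathcal A_i^c}\big].$$
Without the indicators, both sides vanish by unbiasedness. The complementary parts are therefore equal too. Summing over $i$ and averaging over the centers gives
$$\mathbb E\langle D,\Psi\rangle=\sum_i\mathbb E\Big[|\Omega^{(i)}|^{N+1}\,\mathbb E_c^{(i)}\big[\langle D,\psi_i\rangle\mathbf 1_{\mathcal A_i}\big]\Big],\qquad\Psi=|\Omega|^{N+1}\sum_{i\in\mathcal T}\psi_i.\tag{12}$$

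**The right side of (12).** The run without $c_i$ is independent of $c_i$. We have $|\psi_i|\le1$ and $|\Omega^{(i)}|^{N+1}\le2$. Integrating over $c_i$ with (7) and (8), the right side is at most
$$4N(r/q)^{d/2}\,(e'_t+\sqrt a/\tau)$$
in absolute value. Here we used $\|\mathsf u-\mathsf z\|\le\|\mathsf z\|=\sqrt a/\tau$.

**The left side of (12).** Outside an event of negligible probability, three things hold: the conclusions of Lemma 2, the bound $|G_0+\tau Z|^2\le2ad$, and $|Y-c_{\iota_j}|^2>2ad$ for all $j\ge1$. The last follows from (7) and the growth of $n$. On this event $\sum_{i\in\mathcal T}\psi_i=\zeta$.

By (9), the exceptional event contributes negligibly to the $L^2$ norm. Together with $|\Omega|^{N+1}\to1$, this gives $\|\Psi-\zeta\|\to0$. Since $\|D\|\le e_t+\sqrt a/\tau$, equation (12) yields
$$|\mathbb E\langle D,\zeta\rangle|\le o(1)(1+e_t+e'_t),$$
uniformly over targets and $t\in\mathcal J$.

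**Conclusion.** Pair the identity $\mathsf z=(\mathsf w-\mathsf u)+\mathsf u-D$ with $\zeta$. By (10) and Lemma 3,
$$1\le e_t+o(1)(1+e_t+e'_t).$$
Taking norms in $L^2(\mathcal J,R_t\,dt)$ and using (11), we obtain $\mathcal R\ge(1-o(1))\int_{\mathcal J}R_t\,dt$. Divide by $d$, let $d\to\infty$, and then let $\mathcal J$ increase to $(t_0,T)$. Equation (1) completes the proof. ∎

### C.4 Proof of Theorem 2(b)

Let $\mathsf w$ be the normalization of $w^M_t$. On every instance, $w^M_t$ is a linear functional of the path plus a matrix times $\nabla U(\xi)$. Averaging over the bridge gives
$$\mathbb E_c[\mathsf w|\xi,Z]=\sqrt{a/d}\,\big(C\nabla U(\xi)+C_1\xi+C_2Z\big),$$
with matrices that depend on $M$ and $t$ but not on $U$.

Apply unbiasedness to the instances $U=\frac12|\cdot-m|^2$, $m\in\mathbb R^d$. The total mean gives $C_1=0$. The conditional mean given $Y$ then gives $C+\tau C_2=I$. By Jensen's inequality and the independence of $\xi$ and $Z$, on any instance,
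$$\mathbb E_c|\mathsf w|^2\ge\frac ad\Big(\operatorname{tr}(CFC^\top)+\frac{\|I-C\|_F^2}{\tau^2}\Big)\ge\frac ad\operatorname{tr}\big(F(I+\tau^2F)^{-1}\big)\ge\frac{\operatorname{tr}F}d.$$
The second step minimizes over $C$, and the third uses $F\preceq I$. Hence, for every $M$,
$$\mathcal V_t(M)\ge R_t\big(\operatorname{tr}F/d-\mathbb E_c|\mathsf u|^2\big).$$

On the random instance of Section C.3, Lemma 2 gives $\mathbb E\operatorname{tr}F/d\to1$, and Lemma 3 gives $\|\mathsf u\|\to0$. Integrate over $\mathcal J$ and average over the centers. Some instance must satisfy $\inf_M\int_{\mathcal J}\mathcal V_t(M)\,dt\ge(1-o(1))\int_{\mathcal J}R_t\,dt$. We conclude as in Section C.3. ∎

### C.5 Proof of Theorem 2(c)

Take $\mathcal J=\{t\}$. Since $a<e^{a-1}$, we can choose
$$1<r<q_-<a<q_+<e^{r-1}.$$
Consider the two random instances with parameters $(r,q_-)$ and $(r,q_+)$.

Let a target have worst-case root mean squared error $\varepsilon\sqrt{R_t}$ and worst-case bias $\beta'\sqrt{R_t}$. We claim that $\varepsilon+\beta'\ge1-o(1)$. We may assume $\varepsilon\le1$, so that $\|\mathsf w\|\le2$ on both random instances.

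Both are coupled to the same ideal experiment. By Lemma 2, the two laws of $\langle\mathsf w,\zeta\rangle$ are at total variation distance $o(1)$. Their second moments are at most $4$, so their means differ by $o(1)$.

For $q_-$, Lemma 3 gives
$$\mathbb E\langle\mathsf w,\zeta\rangle\le\|\mathsf w-\mathsf u\|+\|\mathsf u\|\le\varepsilon+o(1).$$
For $q_+$, it gives
$$\mathbb E\langle\mathsf w,\zeta\rangle=\|\mathsf u\|^2+\mathbb E\big\langle\mathbb E_c[\mathsf w|Y]-\mathsf u,\ \mathsf u\big\rangle+o(1)\ge1-\beta'-o(1).$$
This proves the claim, and with it the lower bound under the constraint $\beta'\le\beta$. Without a constraint, Jensen's inequality gives $\beta'\le\varepsilon$, so $\varepsilon\ge\frac12-o(1)$. ∎
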